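# Bayesian Social Learning from Reviews When Past Prices Are Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** A review reports value for money, but its readers rarely know what the reviewer paid. We study a market with two possible qualities and like/dislike reviews, in which Bayesian consumers see the dated reviews and the current price, but no past price. The seller prices dynamically, may randomize, and may have any private information about quality. Experienced quality is subject to symmetric log-concave noise with full support. We show that if the density of consumer types is log-concave, then consumers learn the quality in every equilibrium. If its failure rate is also strictly increasing, the reviews alone reveal the quality exponentially fast, uniformly over equilibria, although an informed seller has strategies that would conceal it forever. Log-concavity is the exact condition among smooth regular densities. For every other such density there is a market with an informed seller, and an equilibrium of it, in which consumers never learn. Finally, if reviews do not reveal sales volume, an informed seller has such an equilibrium for every log-concave density with strictly increasing failure rate.

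## 1 Introduction

A hotel can earn good reviews by being good or by being cheap. Later customers see the reviews, but not the rates that the reviewers paid. The seller thus has a hidden instrument with which to imitate quality, and she often knows whether she needs it. This paper asks whether reviews still reveal quality.

Our starting point is the model of Ifrach, Maglaras, and Scarsini (2013). Heterogeneous consumers arrive in sequence, and each buyer reports whether the product was worth its price. Those authors show that quality is learned in equilibrium when every review is displayed with its price and the seller knows no more than the market. They set aside informative prices (their Remark 2.2) and unobserved dynamic prices (their footnote 5). We allow both. The meaning of a review then depends on the seller's strategy, the current price is a signal, and equilibria may depend on the history in arbitrary ways.

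We first show that statistical arguments cannot settle the question. For log-concave type densities with strictly increasing failure rate, a seller who knows that her product is bad can randomize her price so that her likes, dislikes, and sales have exactly the distribution generated by a good product (Proposition 3.2).

Our main result, Theorem 3.3, shows that such concealment cannot persist in equilibrium. If the type density is log-concave, consumers learn the quality for every prior, discount factor, and initial information of the seller. If its failure rate is also strictly increasing, as for normal, logistic, and uniform types, the expected error of beliefs decays exponentially. No Markov restriction or refinement of beliefs is imposed.

Second, we prove a converse. For every smooth regular density that is not log-concave, there are quality levels and a noise distribution for which learning fails in a stationary equilibrium with an informed seller (Theorem 4.1). Within this class, log-concavity is therefore necessary and sufficient for learning in all markets and all equilibria.

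Third, we examine what the platform displays. In the original model, consumers who do not buy contribute no information. With hidden prices they are essential. If the record omits them, learning can fail with an informed seller for precisely those densities for which we otherwise prove exponential convergence (Proposition 5.1).

Several papers study learning from reviews without hidden strategic prices. Ifrach, Maglaras, Scarsini, and Zseleva (2019) show that production costs can lead the seller to stop learning. Besbes and Scarsini (2018) compare full histories with average ratings. Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022) give conditions for complete learning and compute its speed in the presence of selection effects.

The closest work concerns the management of ratings through prices. Carnehl, Stenzel, and Schmidt (2024) analyze optimal pricing when consumers see an aggregate rating. Aleksenko and Kohlhepp (2025) consider a privately informed firm and rational consumers who see past reviews and the current price, and characterize when the firm underprices. Chen, Chen, and Ishida (2023) show that a rating system can induce random sales. To our knowledge, this literature does not determine when quality is learned in every equilibrium.

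Our proof uses two ideas from repeated games. From Cripps, Mailath, and Samuelson (2004) we take the plan of showing that convergence to an interior belief contradicts incentives. Their argument assumes that signals statistically identify actions, which fails here. From Fudenberg, Kreps, and Maskin (1990) we take the observation that, where a long-run player's continuation value is highest, every action she uses must pay at least that value immediately. The main new ingredient is a separation lemma for the sales and likes that such actions can generate. Our negative results are instances of confounded learning (Smith and Sørensen, 2000), produced here by price signaling (cf. Bagwell and Riordan, 1991).

Section 2 presents the model and Section 3 the learning theorem. Section 4 gives the converse, and Section 5 treats unobservable sales. All proofs are in the appendix.

**Notation.** Types have density $f$, survival function $q$, and failure rate $\lambda=f/q$. We say that $\lambda$ is strictly increasing if it is so on the interior of the support. We write $y^+=\max(y,0)$.

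## 2 The model

The quality $Q$ equals $H$ with probability $\pi_0\in(0,1)$ and $L$ otherwise, where $L<H$ are real numbers. Put $\Delta=H-L$. Before trade begins, the seller privately observes a signal $\xi$ whose joint law with $Q$ is arbitrary. She is *informed* if $\xi=Q$, and she has no initial information if $\xi$ is constant.

In period $t=0,1,\dots$ the seller posts a price $p_t\ge0$ to a new consumer with private type $\Theta_t$. If he buys ($B_t=1$), he obtains
$$\Theta_t+Q+\varepsilon_t-p_t,$$
and otherwise he obtains zero. The types and the disturbances $\varepsilon_t$ form two i.i.d. sequences, independent of each other and of $(Q,\xi)$. The outcome $R_t$ is $+$ (a like) if he buys and obtains nonnegative utility, $-$ (a dislike) if he buys and obtains negative utility, and $\varnothing$ if he does not buy.

Consumer $t$ observes $p_t$ and the *record* $h_t=(R_0,\dots,R_{t-1})$. The seller observes $\xi$, the record, and her own past prices. The primitives are common knowledge. A *market* is a specification of them that satisfies the following assumption.

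**Assumption 2.1.**

(a) Types have a density $f$ and a finite mean, and $q(-L)>0$.

(b) The density $f_\varepsilon$ of the disturbances is positive on $\mathbb R$, symmetric about zero, and log-concave.

**Remark 2.2 (Dates).** Observing $h_t$ amounts to observing the reviews with their dates, since the gaps identify the consumers who did not buy. Section 5 removes this information.

**Strategies.** A strategy of the seller maps her information measurably to a distribution of the current price. Consumers are described by a *belief rule* $\mu(h,p)\in[0,1]$, defined for all records and prices and measurable in $p$. Consumer $t$ buys if and only if $\Theta_t+L+\Delta\mu(h_t,p_t)\ge p_t$.

**Definition 2.3.** A strategy and a belief rule form an *equilibrium* if

1. $\mu(h_t,p_t)=\mathsf P(Q=H\mid h_t,p_t)$ almost surely for all $t$;
2. given $\mu$, the strategy maximizes $\mathsf E[(1-\beta)\sum_{t\ge0}\beta^tp_tB_t]$, where $\beta\in(0,1)$.

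Beliefs off the equilibrium path are unrestricted, so our positive results cover all perfect Bayesian equilibria.

**Proposition 2.4.** *Every market has an equilibrium.*

## 3 Asymptotic learning

The public belief and the belief of consumer $t$ are
$$\pi_t=\mathsf P(Q=H\mid h_t),\qquad \mu_t=\mathsf P(Q=H\mid h_t,p_t).$$
We say that *learning occurs* if $\mu_t\to\mathbb 1_{\{Q=H\}}$ in probability.

As a benchmark, anyone who sees past prices learns, whatever the type density.

**Proposition 3.1.** *Let $\nu_t$ be the probability of $H$ given all prices and outcomes before $t$, with or without $\xi$. There are $C<\infty$ and $\rho<1$, depending only on $(f,f_\varepsilon,L,H,\beta)$, such that $\mathsf E\sqrt{\nu_t(1-\nu_t)}\le C\rho^t$ in every equilibrium.*

Consumers do not see past prices, and the seller has the means to exploit this.

**Proposition 3.2.** *Let $f$ be log-concave with strictly increasing failure rate, and let the seller be informed. There are a stationary strategy with three prices and a belief rule satisfying condition 1 of Definition 2.3 under which reviews arrive at a positive rate, $\pi_t=\pi_0$ for all $t$, and learning does not occur.*

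Our main result shows that profit maximization rules this out.

**Theorem 3.3.** *Consider any market in which $f$ is log-concave.*

*(a) Learning occurs in every equilibrium.*

*(b) If the failure rate is strictly increasing, there are $C<\infty$ and $\rho<1$, depending only on $(f,f_\varepsilon,L,H,\beta)$, such that in every equilibrium*
$$\mathsf E\big|\mu_t-\mathbb 1_{\{Q=H\}}\big|\le\mathsf E\big|\pi_t-\mathbb 1_{\{Q=H\}}\big|\le C\rho^t\qquad\text{for all }t.$$
*In particular, both beliefs converge to $\mathbb 1_{\{Q=H\}}$ almost surely.*

Consumer $t$ loses at most $\Delta|\mu_t-\mathbb 1_{\{Q=H\}}|$ relative to an informed consumer facing the same price. Under (b), the expected loss of all consumers together is therefore finite, uniformly over equilibria, priors, and signals of the seller. The constants come from a compactness argument and are not explicit.

The intuition is as follows. Plot the probability of a like against the probability of a sale. If consumers know the quality, both qualities trace the same curve as the price varies, and log-concavity makes this curve convex. If consumers are uncertain, a good product lies above the curve and a bad product below it. Convexity is what permits Proposition 3.2: by mixing high and low prices, the bad seller reaches points above the curve.

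Now suppose that the record has stopped being informative, and consider a record at which the bad seller's continuation value is highest. She cannot be rewarded later, so every price she uses must earn at least the monopoly revenue $W_0$ of a product known to be bad. She must also not gain by copying a price used by the good seller. Lemma A.2 shows that under these constraints a straight line separates the points she uses disproportionately from those the good seller uses disproportionately. A linear combination of likes and sales then distinguishes the qualities, unless the price already reveals them.

To see why such a line should exist, imagine that likes measured realized consumer surplus. That surplus is total surplus minus revenue. Total surplus is concave in sales, so the revenue constraint keeps the bad seller below a concave curve, while the good seller stays above a convex one. The difficulty is that reviews are binary: a badly overcharged buyer leaves only one dislike. The second incentive constraint controls this effect.

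## 4 When does learning fail?

Call $f$ *smooth and regular* if it is positive and twice continuously differentiable on an open interval, vanishes elsewhere, and has a virtual type $\psi(\theta)=\theta-1/\lambda(\theta)$ that is strictly increasing on that interval.

**Theorem 4.1.** *Let $f$ be smooth and regular with finite mean, and not log-concave. There are qualities $L<H$ and a Laplace density $f_\varepsilon$ with the following property. For every prior and discount factor, the market with an informed seller has a stationary equilibrium in which reviews arrive at a positive rate and $\pi_t=\pi_0$ for all $t$. When $Q=L$, all consumers hold the same belief, which lies in $(0,\pi_0)$.*

Pareto densities with finite mean are examples. In the equilibrium, the good seller sometimes reveals herself to the current consumer through an unusually high or low price. The curve of Section 3 is now locally concave, so this variation lowers her ratings to those of the bad seller. Her behavior is optimal after every history.

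**Corollary 4.2.** *Let $f$ be smooth and regular with finite mean. Learning occurs in every equilibrium of every market with type density $f$ if and only if $f$ is log-concave.*

**Remark 4.3 (Exponential types).** The exponential density, used in the pricing results of Ifrach et al. (2013), lies on the boundary. Consumers always learn, by Theorem 3.3(a). In some equilibria, however, they learn only from the current price, and $\pi_t=\pi_0$ forever. Hence the additional hypothesis in Theorem 3.3(b) cannot simply be dropped.

## 5 Unobservable sales volume

The model has an equivalent description. In each period a unit mass of consumers faces the price $p_t$, and the platform records the outcome of one randomly chosen *visitor*. Suppose that it instead records the review of one randomly chosen *buyer*, or $\varnothing$ if nobody buys. Payoffs and the definition of equilibrium are unchanged, but the record no longer measures sales.

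**Proposition 5.1.** *Suppose that the platform samples buyers, the seller is informed, and $f$ is log-concave with strictly increasing failure rate. For all other primitives satisfying Assumption 2.1, there is a stationary equilibrium in which a review is posted in every period, $\pi_t=\pi_0$ for all $t$, and learning does not occur.*

For these densities, a platform need not publish past prices to guarantee learning. It suffices that the record show the visitors who declined to buy, whereas the reviews of buyers alone do not suffice.

Our counterexamples use an informed seller, and we do not determine whether they extend to a seller with no initial information. We also leave open finer rating scales, more than two qualities, and records reduced to cumulative counts.

## A Proofs

Replacing $\Theta$ by $\Theta+L$, we normalize $L=0$ and $H=\Delta$. Let $\bar\theta\in(0,\infty]$ be the upper end of the support of $f$.

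At record $h$ and price $p$, expected quality is $x=\Delta\mu(h,p)$ and the purchase cutoff is $\theta=\min(p-x,\bar\theta)$. We call $z(h,p)=(\theta,x)$ an *offer*, and write $z_t=z(h_t,p_t)$. Offers lie in the compact space $Z=[-\Delta,\bar\theta]\times[0,\Delta]$. Their expected revenue is
$$w(z)=(\theta+x)q(\theta),$$
with $w=0$ at $\theta=\infty$. Since types have a finite mean, $w$ is continuous. Put $W(x)=\max_\theta w(\theta,x)$, $W_0=W(0)>0$, and $W_1=W(\Delta)$. Posting a price that attains $W_0$ earns at least $W_0$ under any belief.

Define
$$u(\theta,y)=\mathsf P(\Theta\ge\theta,\ \Theta+\varepsilon\ge\theta+y),\qquad u_Q(z)=u(\theta,x-Q).$$
The probabilities $P_Q(r\mid z)$ of the outcomes $+,-,\varnothing$ are $u_Q$, $q-u_Q$, and $1-q$. They are continuous on $Z$. When $q(\theta)>0$,
$$0<u_L(z)\le u(\theta,0)\le u_H(z)<q(\theta). \tag{A.1}$$
The second inequality is strict unless $x=0$, and the third is strict unless $x=\Delta$. When $q(\theta)=0$, all these terms vanish. In particular, $P_H(r\mid z)$ and $P_L(r\mid z)$ have the same zeros.

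For $\theta<\bar\theta$, let $S_\theta$ have the law of $\Theta-\theta$ given $\Theta\ge\theta$. Let $G_\theta$ and $g_\theta$ be the distribution function and density of $S_\theta+\varepsilon$, so that $u(\theta,y)=q(\theta)(1-G_\theta(y))$. Put
$$\gamma(\theta)=g_\theta(0)=\mathsf E f_\varepsilon(S_\theta),\qquad T(\theta)=\int_0^\infty q(\theta+s)f_\varepsilon(s)\,ds.$$
The function $\gamma$ is positive and continuous. Differentiating $T$, and splitting $u$ according to the sign of $\varepsilon$, gives
$$T'=-q\gamma,\qquad u(\theta,0)=\tfrac12q(\theta)+T(\theta),\qquad u_L(\theta,x)\le\tfrac12q(\theta)+T(\theta+x). \tag{A.2}$$
Thus, where $f$ is positive and continuous, $u(\theta,0)$ as a function of $q(\theta)$ has slope $\frac12+\gamma/\lambda$.

Finally, suppose that a belief $\pi$ is updated to $\pi'$ after an observation whose laws under $H$ and $L$ are at total variation distance $d$. Bayes' rule and the standard bound on the Hellinger affinity give
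$$\mathsf E|\pi'-\pi|=2\pi(1-\pi)d,\qquad \mathsf E\sqrt{\pi'(1-\pi')}\le\sqrt{1-d^2}\,\sqrt{\pi(1-\pi)}. \tag{A.3}$$

### Proofs of Section 2

*Proof of Proposition 2.4.* For $\nu\in[0,1]$, let $\hat p(\nu)$ be the largest solution of $p\,q(p-\nu\Delta)=W_0$. If $\nu'>\nu$, the price $\hat p(\nu)+(\nu'-\nu)\Delta$ earns more than $W_0$ at belief $\nu'$. Hence $\hat p$ is strictly increasing.

Let the seller post $\hat p(\nu)$ whenever her posterior is $\nu$. Set $\mu(h,\hat p(\nu))=\nu$, and $\mu=0$ at all other prices. This rule is Bayesian, since the price reveals the posterior of a player who also knows the record. Every prescribed price earns $W_0$, and no price earns more. ∎

### Proofs of Section 3

*Proof of Proposition 3.1.* The seller's expected continuation payoff is almost surely at least $W_0$ given her information, and hence also given coarser information. Choose $k$ with $\beta^kW_1\le W_0/4$. Condition on the information defining $\nu_t$, and suppose $0<\nu_t<1$.

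Let $j$ be the first period in $\{t,\dots,t+k-1\}$ with $w(z_j)\ge W_0/2$, and put $j=\infty$ if there is none. Then
$$W_0\le W_0/2+W_0/4+W_1\mathsf P(j<\infty),$$
so $\mathsf P(j<\infty)\ge a:=W_0/(4W_1)$. By compactness and (A.1), $u_H-u_L\ge b$ on $\{w\ge W_0/2\}$ for some $b\in(0,1]$.

Let $d$ be the total variation distance between the laws of the next $k$ prices and outcomes under $H$ and $L$. The variable
$$X=\mathbb 1_{\{j<\infty\}}\big(\mathbb 1_{\{R_j=+\}}-u_L(z_j)\big)$$
is a function of these observations, and $|X|\le1$. Its mean is zero under $L$ and at least $b(a-d)$ under $H$. Thus $2d\ge b(a-d)$, which gives $d\ge ab/3$. By (A.3), the nonincreasing sequence $\mathsf E\sqrt{\nu_t(1-\nu_t)}$ contracts by a fixed factor every $k$ periods. ∎

For the remaining proofs of Section 3, $f$ is log-concave. We use three classical facts (Karlin, 1968; Bagnoli and Bergstrom, 2005). A log-concave density has a log-concave survival function. Convolution preserves log-concavity. Adding an independent variable with a log-concave density preserves the likelihood ratio order.

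Since $p\,q(p)$ is strictly log-concave on $(0,\bar\theta)$, it has a unique maximizer $p_L$, which is not below the support. Put $q_L=q(p_L)$ and $\gamma_L=\gamma(p_L)$. The function
$$N_0(\theta)=W_0/q(\theta)-\theta,\qquad\theta<\bar\theta,$$
is convex and nonnegative, and it vanishes only at $p_L$.

A *line* is a function $\ell(\theta)=(\frac12+\kappa)q(\theta)+b$ with $\kappa>0$. If $q(\theta_1)>q(\theta_2)$, the *chord* through $\theta_1$ and $\theta_2$ is the line that agrees with $u(\cdot,0)$ at both points. The *monopoly tangent* is
$$\ell_L(\theta)=u(p_L,0)+\big(\tfrac12+p_L\gamma_L\big)\big(q(\theta)-q_L\big).$$

**Lemma A.1.**

*(a) Each $g_\theta$ is positive and log-concave. If $\theta\le\theta'<\bar\theta$, then $g_\theta/g_{\theta'}$ is nondecreasing, $G_\theta\le G_{\theta'}$, and $\gamma(\theta)\le\gamma(\theta')$.*

*(b) The ratio $\lambda/\gamma$ is nondecreasing. It is strictly increasing on the interior of the support if $\lambda$ is.*

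*(c) The function $u(\cdot,0)$ is at most a chord between its two endpoints, and at least the chord elsewhere.*

*(d) We have $u(\cdot,0)\ge\ell_L$. If $\lambda$ is strictly increasing, equality holds only at $p_L$.*

*Proof.* By log-concavity, $S_\theta$ dominates $S_{\theta'}$ in the likelihood ratio order. Part (a) follows from the facts above, since $f_\varepsilon$ is nonincreasing on $[0,\infty)$.

Below the support, $\lambda=0$. In its interior,
$$\frac{\gamma(\theta)}{\lambda(\theta)}=\int_0^\infty\frac{f(\theta+s)}{f(\theta)}f_\varepsilon(s)\,ds,\qquad \frac1{\lambda(\theta)}=\int_0^\infty\frac{f(\theta+s)}{f(\theta)}\,ds.$$
The ratio $f(\theta+s)/f(\theta)$ is nonincreasing in $\theta$. If the second integral strictly decreases, so does the first, because $f_\varepsilon>0$. This proves (b).

For any line, $u(\cdot,0)-\ell$ has derivative $q\gamma(\kappa\lambda/\gamma-1)$ almost everywhere. Its sign is nondecreasing in $\theta$, which proves (c). Optimality of $p_L$ gives $p_L\lambda(p_L-)\le1\le p_L\lambda(p_L+)$. For $\kappa=p_L\gamma_L$, the derivative is therefore nonpositive below $p_L$ and nonnegative above it. Both signs are strict if $\lambda$ is strictly increasing. This proves (d). ∎

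*Proof of Proposition 3.2.* Choose $0<\theta'<\theta^\circ<\theta''<\theta^\circ+\pi_0\Delta$, with all three cutoffs in the interior of the support. Fix $x\in[\pi_0\Delta,\Delta]$.

The good seller always posts $\theta^\circ+x$. Independently across periods, the bad seller posts this price with probability $\pi_0(\Delta-x)/((1-\pi_0)x)$. Otherwise she posts $\theta'$ or $\theta''$, with weights under which the mean of $q(\theta')$ and $q(\theta'')$ is $q(\theta^\circ)$.

Starting from $\pi_0$, Bayes' rule gives belief $x/\Delta$ at the common price and zero at the other two. With these beliefs, both qualities sell with probability $q(\theta^\circ)$. The like probability under $H$ minus that under $L$ is continuous in $x$. It is positive at $x=\pi_0\Delta$, by (A.1). It is negative at $x=\Delta$, because Lemma A.1(b) makes $u(\theta,0)$ strictly convex in $q(\theta)$.

At an intermediate zero, outcomes are i.i.d. with the same law under both qualities. The stated beliefs are then Bayesian at every record, and $\mu_t=x/\Delta<1$ forever when $Q=H$. ∎

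The next lemma is the core of the proof of Theorem 3.3. The numbers $c_r$ will be the losses of continuation value that follow the three outcomes.

**Lemma A.2 (Separation).** *Let $v\ge W_0$ and $c_+,c_-,c_\varnothing\ge0$, and put*
$$J(z)=w(z)-\sum_rc_rP_L(r\mid z).$$
*For some $\bar x\in[0,\Delta]$, let $A\subseteq\{J=v,\ x\le\bar x\}$ be nonempty and compact, and let $B\subseteq\{J\le v,\ x\ge\bar x\}$. There is a line $\ell$ such that*

*(i) $u(\theta,0)\ge\ell(\theta)$ on $B$;*

*(ii) $u_L(z)\le\ell(\theta)$ on $A$, strictly unless $\theta+x=p_L$ and $q(\theta)=q_L$.*

*Proof.* On $A$ we have $w\ge W_0$. Hence $q(\theta)>0$ and $x\ge N_0(\theta)$ there. In particular, a point of $A$ with $x=0$ has $\theta=p_L$. By (A.1), condition (ii) therefore holds at every point of $A$ at which $u(\theta,0)\le\ell(\theta)$.

*Step 1: a bound for low cutoffs.* Let $K>0$, $\theta_1<\bar\theta$, and $q_1=q(\theta_1)$. Suppose that
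$$K/q(\theta)-\theta\ge K/q_1-\theta_1\qquad\text{for all }\theta\le\theta_1. \tag{A.4}$$
For $y\in[q_1,1]$, put $\tilde p(y)=\theta_1+K/y-K/q_1\le\theta_1$. Applying (A.4) at $\tilde p(y)$ gives $q(\tilde p(y))\le y$. Consequently,
$$\frac{d}{dy}T(\tilde p(y))=q(\tilde p(y))\,\gamma(\tilde p(y))\,\frac K{y^2}\le\frac{\gamma(\theta_1)K}{y}.$$
Integrate this inequality and use (A.2). Every offer with $\theta\le\theta_1$ and $\theta+x\ge\tilde p(q(\theta))$ then satisfies
$$u_L(z)\le u(\theta_1,0)+\Big(\frac12+\frac{\gamma(\theta_1)K}{q_1}\Big)\big(q(\theta)-q_1\big). \tag{A.5}$$
Equality requires $q(\theta)=q_1$, since $1/y<1/q_1$ for $y>q_1$. It then also requires $\theta+x=\theta_1$, since $T$ is strictly decreasing below $\bar\theta$.

Take $(K,\theta_1)=(W_0,p_L)$, so that $\tilde p(y)=W_0/y$. We find that $\ell_L$ satisfies (ii) at every point of $A$ with $\theta\le p_L$. It always satisfies (i).

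Let $(\theta_2,x_2)$ be a point of $A$ with the largest cutoff. If $\theta_2\le p_L$, we are done. Assume from now on that $\theta_2>p_L$, so that $\theta_2$ lies in the interior of the support.

*Step 2: the incentive constraint.* Put
$$c=c_--c_+,\qquad\alpha=c_\varnothing-c_+,\qquad K=v+c_\varnothing,\qquad N(\theta)=K/q(\theta)-\theta-\alpha.$$
For $\theta<\bar\theta$,
$$J(\theta,x)-v=q(\theta)\big[x-cG_\theta(x)-N(\theta)\big]. \tag{A.6}$$
The function $N$ is convex and tends to infinity as $\theta\to-\infty$. Moreover,
$$N-N_0=(v-W_0+c_\varnothing)/q-c_\varnothing+c_+$$
is nonnegative and nondecreasing. Thus $N$ is strictly increasing on $[p_L,\bar\theta)$, and $N(\theta_2)>0$. We distinguish three cases.

*Case 1: $c<0$.* By (A.6), $J$ is increasing in $x$. Since $u(\theta,x)=\mathsf E\,q(\theta+(x-\varepsilon)^+)$, in the interior of the support we have
$$\frac{\partial J}{\partial\theta}=f(\theta)\left[\frac1{\lambda(\theta)}-(\theta+x+\alpha-c)+|c|\,\mathsf E\frac{f(\theta+(x-\varepsilon)^+)}{f(\theta)}\right].$$
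The bracket is strictly decreasing in $\theta$, and below the support $\partial J/\partial\theta>0$. Hence $J(\cdot,\bar x)$ is strictly quasiconcave.

Let $\theta_1$ be the smallest cutoff in $A$. Since $J(\theta_i,\bar x)\ge v$ for $i=1,2$, we have $J>v$ whenever $\theta_1<\theta<\theta_2$ and $x\ge\bar x$. So $B$ has no cutoff in $(\theta_1,\theta_2)$.

If $\theta_1<\theta_2$, the chord through them satisfies (i) and (ii), by Lemma A.1(c). If $\theta_1=\theta_2$, use the line that agrees with $u(\cdot,0)$ at $\theta_2$ and has $\kappa=\gamma(\theta_2)/\lambda(\theta_2)$. By Lemma A.1(b), it is everywhere at most $u(\cdot,0)$.

*Case 2: $c\ge0$, and $cg_{\theta_2}(y)\le1$ for all $y\ge x_2$.* By Step 2 there is $\theta_1<p_L$ with $N(\theta_1)=N(\theta_2)$. By convexity, $N<N(\theta_2)$ on $(\theta_1,\theta_2)$, and (A.4) holds.

For $\theta\in(\theta_1,\theta_2)$ and $x\ge x_2$, Lemma A.1(a) and the case hypothesis give
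$$x-cG_\theta(x)-N(\theta)>x-cG_{\theta_2}(x)-N(\theta_2)\ge x_2-cG_{\theta_2}(x_2)-N(\theta_2)=0.$$
Again $B$ has no cutoff in $(\theta_1,\theta_2)$. The chord $\ell$ through $\theta_1$ and $\theta_2$ therefore satisfies (i), and it satisfies (ii) at points with $\theta\ge\theta_1$.

Write $q_i=q(\theta_i)$. The equality $N(\theta_1)=N(\theta_2)$ says that $\theta_2-\theta_1=K(1/q_2-1/q_1)$. Hence the coefficient $\kappa$ of the chord obeys
$$\kappa(q_1-q_2)=\int_{\theta_1}^{\theta_2}q\gamma\ \ge\ \gamma(\theta_1)q_2(\theta_2-\theta_1)=\frac{\gamma(\theta_1)K}{q_1}(q_1-q_2).$$
Now take a point of $A$ with $\theta<\theta_1$. By (A.6), $x\ge N(\theta)$, so
$$\theta+x\ge K/q(\theta)-\alpha=\tilde p(q(\theta))+N(\theta_1)>\tilde p(q(\theta)).$$
Thus (A.5) holds strictly. Since $\kappa\ge\gamma(\theta_1)K/q_1$ and $q(\theta)\ge q_1$, we obtain $u_L(z)<\ell(\theta)$.

*Case 3: $c>0$, and $cg_{\theta_2}(y)>1$ for some $y\ge x_2$.* We show that $\ell_L$ works. By (A.6), $0<cG_{\theta_2}(x_2)<x_2$. Hence some $y_0\in(0,x_2)$ satisfies $cg_{\theta_2}(y_0)<1<cg_{\theta_2}(y)$. Log-concavity implies first that $g_{\theta_2}(0)\le g_{\theta_2}(y_0)$, and then that $g_{\theta_2}\ge g_{\theta_2}(0)$ on $[0,y]$. By the likelihood ratio ordering in Lemma A.1(a),
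$$g_\theta(s)\ge\gamma(\theta)\qquad\text{for }\theta\le\theta_2\text{ and }0\le s\le x_2.$$

By Step 1, we need only consider $(\theta,x)\in A$ with $\theta>p_L$. For such a point, $N_0(\theta)\le x$ and $N_0(\theta)\le N_0(\theta_2)\le x_2$. Therefore
$$u(\theta,0)-u_L(z)=q(\theta)\int_0^xg_\theta\ \ge\ q(\theta)\gamma(\theta)N_0(\theta)\ \ge\ \gamma_L\big(W_0-\theta q(\theta)\big).$$
On the other hand, $\int_{p_L}^\theta q\gamma>\gamma_Lq(\theta)(\theta-p_L)$, so
$$u(\theta,0)-\ell_L(\theta)=p_L\gamma_L\big(q_L-q(\theta)\big)-\int_{p_L}^\theta q\gamma\ <\ \gamma_L\big(W_0-\theta q(\theta)\big).$$
Subtracting gives $u_L(z)<\ell_L(\theta)$. ∎

We now describe one period of play in a form that is preserved under limits.

**Definition A.3.** A *stage* consists of nonnegative measures $\sigma,\tau_H,\tau_L$ on $Z$, a number $\bar x\in[0,\Delta]$, and numbers $v,v_+,v_-,v_\varnothing\in[W_0,W_1]$, such that:

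1. $\sigma_Q:=\sigma+\tau_Q$ is a probability measure for $Q=H,L$;
2. $\tau_L$ is supported in $\{x\le\bar x\}$, and $\tau_H$ in $\{x\ge\bar x\}$;
3. on the supports of $\sigma_H$ and $\sigma_L$,
$$\Phi(z):=(1-\beta)w(z)+\beta\sum_rP_L(r\mid z)v_r\le v.$$

Its *outcome laws* are $m_Q(r)=\int P_Q(r\mid z)\,d\sigma_Q$. Its *regret* is $\delta=v-\int\Phi\,d\sigma_L\ge0$, and its *overlap* is $\sigma(Z)$. It is *silent* if $m_H=m_L$ and $\delta=0$. It is a *peak* if $v_r\le v$ whenever $m_L(r)>0$.

Give the measures the weak topology. Conditions 2 and 3 say that the integrals of $(x-\bar x)^+$, $(\bar x-x)^+$, and $(\Phi-v)^+$ against the relevant measures vanish, so they are closed conditions. The stages thus form a compact metrizable space, on which the outcome laws, regret, and overlap are continuous.

**Lemma A.4.** *Every silent peak has $v=W_0$ and zero overlap. If $\lambda$ is strictly increasing, there is no silent peak.*

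*Proof.* Put $c_r=\beta(v-v_r)/(1-\beta)\ge0$ if $m_L(r)>0$, and $c_r=0$ otherwise. In the latter case $m_H(r)=0$ as well, so $P_L(r\mid\cdot)$ vanishes on the supports of both $\sigma_L$ and $\sigma_H$. On these supports, therefore, $\Phi-v=(1-\beta)(J-v)$.

It follows that $J\le v$ on the support of $\sigma_H$. Since $\delta=0$, we have $J=v$ on the support of $\sigma_L$. There $w\ge W_0$, and hence $u_H>u_L$.

If $\tau_L=0$, then $\sigma_H=\sigma_L$ and $m_H(+)>m_L(+)$, a contradiction. We may thus apply Lemma A.2 with $A=\operatorname{supp}\tau_L$ and $B=\operatorname{supp}\tau_H$. Since $\ell$ is affine in the sale probability, $m_H=m_L$ gives
$$\begin{aligned}
0&=\int(u_H-\ell)\,d\sigma_H-\int(u_L-\ell)\,d\sigma_L\\
&=\int(u_H-u_L)\,d\sigma+\int(u_H-\ell)\,d\tau_H+\int(\ell-u_L)\,d\tau_L.
\end{aligned}$$
The three terms are nonnegative, so all vanish. The first gives $\sigma=0$. The third shows that every offer in $A$ has price $p_L$ and sale probability $q_L$. At such an offer, $W_0\le v=J\le w=W_0$. Hence
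$$v=W_0,\qquad c_+=c_-=c_\varnothing(1-q_L)=0.$$

Now let $\lambda$ be strictly increasing. An offer with price $p_L$ and sale probability $q_L$ has $u_L=u(p_L,0)=\ell_L(\theta)$. Thus $\int(u_L-\ell_L)\,d\sigma_L=0$, and so $\int(u_H-\ell_L)\,d\sigma_H=0$. By (A.1) and Lemma A.1(d), $\sigma_H$ is concentrated at $(p_L,\Delta)$. But there $J=W_0+\Delta q_L>v$, a contradiction. ∎

We next attach stages to an equilibrium. For every record $h$, let $v(h)\in[W_0,W_1]$ be the supremum of the continuation payoffs attainable from $h$ against the rule $\mu$ when $Q=L$. This is defined whether or not the actual seller is informed. It is the value of a discounted problem with countably many states and bounded rewards, so it satisfies the Bellman equation
$$v(h)=\sup_{p\ge0}\Big\{(1-\beta)w(z(h,p))+\beta\sum_rP_L(r\mid z(h,p))\,v(hr)\Big\}. \tag{A.7}$$

Call $h$ *interior* if it has positive probability under both qualities. Let $\pi$ be its public belief, and let $\eta_Q$ be the law of the current price given $h$ and $Q$. By Bayes' rule, the densities of $\eta_H$ and $\eta_L$ with respect to $\pi\eta_H+(1-\pi)\eta_L$ are $\mu/\pi$ and $(1-\mu)/(1-\pi)$. The first exceeds the second exactly when $\mu>\pi$.

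Let $\sigma,\tau_H,\tau_L$ be the images of
$$\eta_H\wedge\eta_L,\qquad(\eta_H-\eta_L)^+,\qquad(\eta_L-\eta_H)^+$$
under $p\mapsto z(h,p)$. Together with $\bar x=\pi\Delta$, $v=v(h)$, and $v_r=v(hr)$, they form a stage, by (A.7). The formulas for the densities and Jensen's inequality also give
$$\mathsf E[\min(\mu_t,1-\mu_t)\mid h_t=h]\le\min\{\sigma(Z),\pi,1-\pi\}. \tag{A.8}$$

For a record with positive probability under $L$, define the total regret
$$e(h)=v(h)-\mathsf E\Big[(1-\beta)\sum_{j\ge0}\beta^jw(z_{t+j})\ \Big|\ h_t=h,\ Q=L\Big]\ge0.$$
For other records put $e(h)=0$. At an interior record, $e(h)=\delta(h)+\beta\sum_rm_L(r)e(hr)$. Iterating, for every word $\omega$ of outcomes such that $h\omega$ is interior,
$$e(h)\ge\beta^{|\omega|}\,\mathsf P(\omega\mid h,L)\,\delta(h\omega). \tag{A.9}$$

**Lemma A.5.** *With the constants of Proposition 3.1, $\mathsf E[(1-\pi_t)e(h_t)]\le W_1C\rho^t$.*

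*Proof.* Let $\nu_t$ be the seller's posterior, and let $Y_Q\in[0,W_1]$ be her expected continuation payoff given her information and $Q$. She could switch to a strategy that nearly attains $v(h_t)$ under $L$ and earns at least zero under $H$. Hence, almost surely,
$$\nu_tY_H+(1-\nu_t)Y_L\ge(1-\nu_t)v(h_t).$$
It follows that
$$(1-\nu_t)\big(v(h_t)-Y_L\big)\le W_1\min(\nu_t,1-\nu_t)\le W_1\sqrt{\nu_t(1-\nu_t)}.$$
The expectation of the left side is $\mathsf E[(1-\pi_t)e(h_t)]$. ∎

For an interior record $h$, let $d_n(h)$ be the total variation distance between the laws of the next $n$ outcomes given $(h,H)$ and given $(h,L)$. Call $h$ *$n$-quiet* if $d_n(h)\le1/n$ and $e(h)\le1/n$.

**Lemma A.6.** *Fix $(f,f_\varepsilon,L,H,\beta)$. The following statements hold uniformly over priors, signals of the seller, and equilibria.*

*(a) For every $a>0$ there is $n$ such that every $n$-quiet record has overlap at most $a$.*

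*(b) If $\lambda$ is strictly increasing, there is $n$ such that no record is $n$-quiet.*

*Proof.* Suppose that for each $n$ we have an $n$-quiet record $h^n$, possibly from a different equilibrium each time. By Lemma A.4, it suffices to show that a subsequence of the stages at $h^n$ converges to a silent peak.

For each finite word $\omega$, consider the stage at $h^n\omega$, using the stage at $h^n$ instead if $h^n\omega$ is not interior. Pass to a diagonal subsequence along which these stages converge, for every $\omega$, to a stage $s^\omega$. Call the empty word *reachable*, and call $\omega r$ reachable if $\omega$ is reachable and $m_L^\omega(r)>0$.

For any fixed word, its probabilities given $(h^n,H)$ and $(h^n,L)$ eventually differ by at most $1/n$. By induction on length, these probabilities have a common positive limit whenever the word is reachable. For reachable $\omega$, the record $h^n\omega$ is thus eventually interior. Its outcome laws are the ratios $\mathsf P(\omega r\mid h^n,Q)/\mathsf P(\omega\mid h^n,Q)$, so $m_H^\omega=m_L^\omega$. By (A.9), its regret tends to zero. Hence $s^\omega$ is silent. Also, $v_r^\omega=v^{\omega r}$ whenever $\omega r$ is reachable.

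Let $v^*$ be the supremum of $v^\omega$ over reachable words. Choose reachable words $\omega_j$ such that $v^{\omega_j}\to v^*$ and $s^{\omega_j}$ converges to a stage $s^*$. This stage is silent. If $m_L^*(r)>0$, then $\omega_jr$ is reachable for large $j$, so $v_r^*\le v^*$. Thus $s^*$ is a peak, and Lemma A.4 gives $v^*=W_0$.

Every reachable word therefore has value $W_0$. In particular, the limit stage at the empty word is a silent peak. ∎

*Proof of Theorem 3.3.* Records that are not interior reveal the quality and contribute nothing to the errors below. Note that
$$\mathsf E\big|\mu_t-\mathbb 1_{\{Q=H\}}\big|=2\mathsf E[\mu_t(1-\mu_t)]\le2\mathsf E[\pi_t(1-\pi_t)]=\mathsf E\big|\pi_t-\mathbb 1_{\{Q=H\}}\big|. \tag{A.10}$$

(a) Fix $a>0$ and take $n$ from Lemma A.6(a). At an interior record, either the overlap is at most $a$, or $d_n>1/n$, or $e>1/n$. The right side of (A.8) is therefore at most
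$$a+2n\pi(1-\pi)d_n+n(1-\pi)e.$$
Taking expectations and using (A.3),
$$\mathsf E\min(\mu_t,1-\mu_t)\le a+n\,\mathsf E|\pi_{t+n}-\pi_t|+n\,\mathsf E[(1-\pi_t)e(h_t)].$$
The second term tends to zero because $\pi_t$ is a bounded martingale. The third does so by Lemma A.5. Since $a$ is arbitrary, the first equality in (A.10) proves learning.

(b) Take $n$ from Lemma A.6(b), and put $D_t=\mathsf E\sqrt{\pi_t(1-\pi_t)}$. Every interior record has $d_n>1/n$ or $e>1/n$. By (A.3) and Jensen's inequality,
$$\begin{aligned}
D_{t+n}&\le\sqrt{1-n^{-2}}\,D_t+\mathsf E\big[\sqrt{1-\pi_t}\ \mathbb 1_{\{e(h_t)>1/n\}}\big]\\
&\le\sqrt{1-n^{-2}}\,D_t+\big(n\,\mathsf E[(1-\pi_t)e(h_t)]\big)^{1/2}.
\end{aligned}$$
The last term decays exponentially by Lemma A.5. Hence so does $D_t$, with constants depending only on $(f,f_\varepsilon,L,H,\beta)$. The right side of (A.10) is at most $D_t$, which gives the stated bound. The expected errors are summable, so both beliefs converge almost surely. ∎

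### Proofs of Section 4

*Proof of Theorem 4.1.* Choose $\theta_0$ with $(\log f)''(\theta_0)>0$, and set $L=-\psi(\theta_0)$. Since $-L<\theta_0$, Assumption 2.1(a) holds. After the normalization $L=0$, we have $\psi(\theta_0)=0$.

In the interior of the support, $\partial w/\partial\theta=-f(\theta)(\psi(\theta)+x)$, and below the support this derivative is positive. For small $x\ge0$, revenue therefore increases strictly up to the cutoff $\theta(x)=\psi^{-1}(-x)$ and decreases strictly from there to $\bar\theta$. The function $\theta(x)$ is continuous, and $\theta(0)=\theta_0$.

*The noise.* Let $f_\varepsilon(s)=\frac k2\exp(-k|s|)$, and put
$$\chi(\theta)=\frac{2\gamma(\theta)}{\lambda(\theta)}=\frac k{f(\theta)}\int_0^\infty f(\theta+s)\exp(-ks)\,ds.$$
This function is continuously differentiable, with $\chi'=(k-f'/f)\chi-k$. At $\theta_0$, Taylor expansion gives, as $k\to\infty$,
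$$\chi=1+\frac{f'}{kf}+\frac{f''}{k^2f}+o(k^{-2}),\qquad\text{and hence}\qquad\chi'=\frac{(\log f)''}k+o(k^{-1}).$$
Fix $k$ with $\chi'(\theta_0)>0$. The slope of $u(\theta,0)$ with respect to $q(\theta)$ is $(1+\chi)/2$, and $q$ is decreasing. Thus $u(\theta,0)$ is strictly concave in $q(\theta)$ on a compact interval $I$ around $\theta_0$.

*The qualities.* Choose $\Delta>0$ so small that $\theta(x)$ is interior to $I$ for all $x\in[0,\Delta]$, and $w(\cdot,\Delta)<W_0$ at both ends of $I$. For $x\in[0,\pi_0\Delta]$ we have $W_0\le W(x)<w(\theta(x),\Delta)$. The equation $w(\theta,\Delta)=W(x)$ therefore has two solutions in $I$, which satisfy
$$\theta^-(x)<\theta(x)<\theta^+(x)$$
and are continuous in $x$. Call $\theta(x)+x$ the *pooling price* and $\theta^\pm(x)+\Delta$ the *revealing prices*. These three prices are distinct, since they give equal revenues from different sale probabilities.

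*The strategy.* The bad seller always posts the pooling price. Independently across periods, the good seller posts it with probability
$$a(x)=\frac{(1-\pi_0)x}{\pi_0(\Delta-x)}.$$
Otherwise she posts a revealing price, with weights under which the mean of $q(\theta^\pm(x))$ is $q(\theta(x))$. At every record, let the belief be $x/\Delta$ at the pooling price, one at the revealing prices, and zero elsewhere.

Both qualities sell with probability $q(\theta(x))$. Let $\Lambda(x)$ be the like probability under $H$ minus that under $L$. This function is continuous. Since $a(0)=0$, strict concavity gives $\Lambda(0)<0$. Since $a(\pi_0\Delta)=1$, (A.1) gives $\Lambda(\pi_0\Delta)>0$. Choose a zero $x^*\in(0,\pi_0\Delta)$.

At $x^*$ the outcomes are i.i.d. with the same law under both qualities, so $\pi_t=\pi_0$. The beliefs are Bayesian because
$$\frac{\pi_0a(x^*)}{\pi_0a(x^*)+1-\pi_0}=\frac{x^*}\Delta.$$
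They do not depend on the record, so the seller's problem separates across periods. Each prescribed price earns $W(x^*)$, while any other price earns at most $W_0\le W(x^*)$. Her strategy is thus optimal after every history. When $Q=L$, every consumer holds the belief $x^*/\Delta$. ∎

Corollary 4.2 follows from Theorems 3.3(a) and 4.1.

*Proof of Remark 4.3.* For exponential types, $\gamma/\lambda$ is constant on the support, so $u(\theta,0)$ is affine in $q(\theta)$ there. Repeat the construction of the qualities and the strategy, with any interior $\theta_0$ and with $x=0$. Then $\Lambda(0)=0$, and we obtain an equilibrium in which every price reveals the quality and the record is independent of it. ∎

### Proofs of Section 5

*Proof of Proposition 5.1.* When buyers are sampled, an offer with positive sales produces a like with probability $1-G_\theta(x-Q)$.

Revenue is strictly log-concave in the cutoff wherever it is positive. Its maximizer $\theta(x)$ is therefore unique and continuous in $x$. For $x\in[0,\pi_0\Delta]$, the equation $w(\theta,\Delta)=W(x)$ has a unique solution $\theta^+(x)\in(\theta(x),\bar\theta)$, which is also continuous in $x$.

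Use the strategy and beliefs from the proof of Theorem 4.1, with $\theta^+(x)+\Delta$ as the only revealing price. The difference $\Lambda(x)$ of the like probabilities is continuous and is positive at $x=\pi_0\Delta$. At the other endpoint,
$$\Lambda(0)=G_{p_L}(0)-G_{\theta^+(0)}(0)<0.$$
Indeed, $\mathsf P(S_\theta>s)=\exp(-\int_\theta^{\theta+s}\lambda)$ for $0\le s<\bar\theta-\theta$. A strictly increasing failure rate thus makes $S_{p_L}$ strictly stochastically larger than $S_{\theta^+(0)}$, and the disturbance has full support.

At a zero $x^*\in(0,\pi_0\Delta)$ of $\Lambda$, the record is independent of quality. Bayes' rule and the seller's optimality follow exactly as in the proof of Theorem 4.1. When $Q=L$, we have $\mu_t=x^*/\Delta>0$ for all $t$. ∎
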